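# A Short Proof of a Corrected PAC Bound for Iterative Spatio-temporal Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Deng, Lian, Wu and Chen [1, Proposition 4.3] bounds the number of samples that an iterative imputation model needs when its inputs are randomly masked. As printed, that theorem is false, so it cannot be proved at full strength. We give counterexamples and a short, self-contained proof of a corrected theorem of the same form. Three changes suffice: the learned model must fit the sample, a term $K\rho^\tau$ becomes $\rho$, and the sample size is multiplied by $8/3$. None of the three can be omitted, and $8/3$ cannot be lowered below $2$. The proof rests on one induction over the iterations and one over the samples. It does not require independent masks.

## 1 Introduction

An iterative imputation model fills in missing spatio-temporal observations by passing messages between neighbors. Deng et al. [1] ask how much this process costs in sample size. They answer in terms of the missing rate, the number of iterations, the size of graph neighborhoods, and the Rademacher complexity of the model class on complete data.

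Their argument follows the growing set of recovered points, splits the error of each iteration into three sums, and estimates the probability that a whole $k$-hop neighborhood is missing. It then combines a three-term decomposition of the risk with the textbook Rademacher generalization theorem.

Most of this can be avoided. An unrecovered point carries the zero vector, so it may be treated as sending a message like any other point. The complete and masked computations then run on the same graph, and a single inequality compares them.

Our contributions are as follows.

- We prove a corrected form of [1, Proposition 4.3]. The proof of the risk bound uses no probabilistic result beyond the inequalities of Jensen and Markov.
- We replace the central estimate of that paper, [1, Corollary B.2], by a stronger one, which is uniform over the model class and is attained.
- We show by example that the printed theorem fails, both as a bound on the risk and as a bound on the generalization gap.

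## 2 Related Works

For learning with missing data, the closest work is [1]. The model, the constant $\mathcal C$ and the plan of comparing masked with complete data come from there. We know of no other proof or correction of its theorem. Campagner [2] studies learnability under imputation in general, through a stability condition.

For graph networks, propagating a Lipschitz estimate through the layers is standard. Gama, Bruna and Ribeiro [3] do so for deterministic perturbations of the graph, and Gao, Isufi and Ribeiro [4] for random link losses. Lemma 5.1 is an estimate of this type.

For generalization, symmetrization and contraction are classical [5], and we reproduce their usual proofs. Confidence terms of order $\log(1/\delta)/m$ are also well known for models that fit the sample. Bartlett, Bousquet and Mendelson [6] derive them from Talagrand's inequality, and Zhivotovskiy and Hanneke [7] from shifted empirical processes. Lemma 5.3 is an elementary, non-localized bound of this kind, with the coefficient on the Rademacher complexity that [1] requires. We have not seen it in this form. Its proof adapts the martingale method [8], and was suggested by Marton's coordinate-by-coordinate coupling [9]. Randomizing the terms not yet revealed resembles the random playout of Rakhlin, Shamir and Sridharan [10].

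## 3 Preliminaries

**Definition 3.1 (Masked Series).** Let $\mathcal V$ be a set of $N$ nodes, and let $\mathcal Z=\mathcal V\times\{1,\dots,T\}$ be the set of spatio-temporal points. An example is a random triple $U=(X,Y,M)$ with features $X=(x_z)_{z\in\mathcal Z}$, labels $Y=(y_v)_{v\in\mathcal V}$ and mask $M\in\{0,1\}^{\mathcal Z}$. The masked series $\tilde X$ reveals $x_z$ exactly when $M_z=1$. A sample consists of independent copies $U_1,\dots,U_m$ of $U$.

**Definition 3.2 (Losses and Risks).** A model $f$ has complete and masked losses
$$g_f(U)=\frac1N\sum_{v}l\big(f(X)_v,y_v\big),\qquad \tilde g_f(U)=\frac1N\sum_{v}l\big(f(\tilde X)_v,y_v\big).$$
Its risk is $R(f)=\mathbb E\,\tilde g_f(U)$, and its empirical risk is $\hat R(f)=\frac1m\sum_i\tilde g_f(U_i)$. For a model class $\mathcal F$, write $\mathcal G=\{g_f:f\in\mathcal F\}$ and $\tilde{\mathcal G}=\{\tilde g_f:f\in\mathcal F\}$.

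**Definition 3.3 (Rademacher Complexity).** For a class $\mathcal H$ of real functions, let
$$\mathfrak R_m(\mathcal H)=\mathbb E\sup_{g\in\mathcal H}\frac1m\sum_{i=1}^m\sigma_i g(U_i),$$
where the $\sigma_i$ are independent uniform signs, independent of the sample. The complexity of $\mathcal F$ on complete data is
$$\mathfrak R_m(\mathcal F)=\frac1N\sum_v\mathfrak R_m\big(\{U\mapsto f(X)_v:f\in\mathcal F\}\big).$$

Here the output at each node is a scalar, as in the contraction step of [1]. Remark 4.3 covers vector outputs. As usual, suprema and infima over a class are assumed measurable.

## 4 Theoretical Analysis

We use the model of [1, Section 4 and Appendix B]. Each point $z$ has a fixed neighborhood $\mathcal N_z$ with $1\le|\mathcal N_z|\le d_{\max}$. (An isolated point can be given a loop of weight zero.) On complete data, the $K$ iterations are
$$h_z^0=x_z,\qquad h_z^k=\phi\Big(\sum_{w\in\mathcal N_z}a^k_{w\to z}\,h_w^{k-1}\Big).$$
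On masked data, only recovered points send messages:
$$\tilde h_z^0=M_zx_z,\qquad \tilde h_z^k=\phi\Big(\sum_{w\in\mathcal N_z\cap\mathcal Z_o^{k-1}}\tilde a^k_{w\to z}\,\tilde h_w^{k-1}\Big).$$
Here $\mathcal Z_o^0$ is the set of observed points, and $\mathcal Z_o^k$ adds to $\mathcal Z_o^{k-1}$ every point with a neighbor in it. The output is
$$f(X)_v=\phi\Big(\frac1T\sum_t h^K_{v,t}W_d\Big),$$
and $f(\tilde X)$ is obtained from $\tilde h^K$ in the same way. The weights may depend on the model and on its input.

**Assumption 4.1.** The following hold for all models in $\mathcal F$ and all inputs.

- $\|x_z\|_2\le B_x$ and $\|W_d\|_2\le B_d$.
- The loss $l$ takes values in $[0,1]$ and is $C_l$-Lipschitz in the prediction.
- The activation $\phi$ is $C_\phi$-Lipschitz, and $\phi(0)=0$.
- All weights lie in $[0,\gamma]$, and corresponding weights satisfy $|a-\tilde a|\le\eta\gamma$, where $0\le\eta\le1$.
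- $\mathbb P[M_z=0]\le\rho$ for every $z$, where $0\le\rho\le1$.

The hypotheses of [1] imply these, with $\eta$ as defined in its Appendix B. We do not require $K$ iterations to recover every point. Put
$$\mathcal C=C_l\,\gamma^KC_\phi^{K+1}d_{\max}^KB_xB_d,\qquad \theta=1-(1-\rho)(1-\eta)^K.$$

Proposition 4.3 of [1] asserts that the learned model has risk at most $\epsilon$, with probability at least $1-\delta$, once
$$m\ge\frac{\log(1/\delta)}{\Lambda_0},\qquad \Lambda_0=2\epsilon-4\eta\mathcal CK-4(1-\eta)\mathcal CK\rho^\tau-4C_l\mathfrak R_m(\mathcal F).\tag{1}$$
Here $\tau$ is the largest number of points at distance less than $K$ from a single point, and $\Lambda_0>0$ is implicit. Section 6 refutes this assertion. The corrected result is the following.

**Proposition 4.2.** *Under Assumption 4.1, let $\epsilon>0$, $0<\delta<1$, and*
$$\Lambda=2\epsilon-4\mathcal C\theta-4C_l\mathfrak R_m(\mathcal F).$$

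*(a) **Risk.** Let $\alpha\ge0$. If $\Lambda>4\alpha$ and*
$$m\ge\frac83\cdot\frac{\log(1/\delta)}{\Lambda-4\alpha},$$
*then with probability at least $1-\delta$, every $f\in\mathcal F$ with $\hat R(f)\le\alpha$ has $R(f)\le\epsilon$.*

*(b) **Generalization gap.** If $\Lambda>0$ and $m\ge2\log(1/\delta)/\Lambda^2$, then each of the events*
$$\sup_{f\in\mathcal F}\big(R(f)-\hat R(f)\big)\le\epsilon,\qquad \sup_{f\in\mathcal F}\big(\hat R(f)-R(f)\big)\le\epsilon$$
*has probability at least $1-\delta$.*

*(c) **Distribution-free form.** Suppose that the weights $a$ do not depend on $X$. Let $\mathfrak R_m^*(\mathcal F)$ be the supremum of $\mathfrak R_m(\mathcal F)$ over all laws of $X$ with $\|x_z\|_2\le B_x$. Then (a) and (b) also hold with $\Lambda=2\epsilon-4\eta\mathcal CK-4C_l\mathfrak R_m^*(\mathcal F)$.*

**Remark 4.3.** Bernoulli's inequality gives $\theta\le K\eta+(1-\eta)\rho$. Hence, for a model with zero empirical risk, it suffices that
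$$m\ge\frac83\cdot\frac{\log(1/\delta)}{2\epsilon-4\eta\mathcal CK-4(1-\eta)\mathcal C\rho-4C_l\mathfrak R_m(\mathcal F)},$$
with a positive denominator. This is (1) with the three announced changes.

The printed denominator $\Lambda_0$ can be kept whenever $K\rho^\tau\ge\rho$, in particular for $K=1$. By (c), it can be kept for every $K$ if the weights $a$ are input-independent and the complexity is read as distribution-free.

Scalar outputs are used only to obtain $\mathfrak R_m(\mathcal G)\le C_l\mathfrak R_m(\mathcal F)$. For vector outputs, (a) and (b) hold with $\mathfrak R_m(\mathcal G)$ in place of $C_l\mathfrak R_m(\mathcal F)$. They therefore hold under any definition of $\mathfrak R_m(\mathcal F)$ that satisfies this inequality, which [1] also uses.

## 5 Methodology

The proof has two stages. The first bounds the effect of masking on all models at once. The second turns a Rademacher complexity into a risk bound. Both are proved in Appendix A.

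### 5.1 Propagation of the Masking Error

**Lemma 5.1.** *Under Assumption 4.1,*
$$\mathbb E\sup_{f\in\mathcal F}|\tilde g_f(U)-g_f(U)|\le\mathcal C\theta.$$

**Remark 5.2.** Corollary B.2 of [1] treats one model at a time. In place of $\theta$ it has
$$\sum_{k=1}^K\Big[\rho^{\tau_{\min}^{k-1}}+\eta\big(1-\rho^{\tau_{\max}^{k-1}}\big)\Big],$$
where $\tau^k_{\min}$ and $\tau^k_{\max}$ are the least and greatest sizes of a $k$-hop neighborhood. The first summand is $\eta+(1-\eta)\rho$, and each other summand is at least $\eta$. The sum is thus at least $\theta$, so Lemma 5.1 implies that corollary. Having the supremum inside the expectation is what allows the model to be chosen from the sample.

### 5.2 Confidence from a Random Half-sample

**Lemma 5.3.** *For any class $\mathcal H$ of $[0,1]$-valued functions and any $\epsilon,\alpha\ge0$,*
$$\mathbb P\Big[\exists g\in\mathcal H:\ \mathbb Eg>\epsilon,\ \frac1m\sum_ig(U_i)\le\alpha\Big]\le\exp\Big(-\frac{3m}4\big(\epsilon-2\alpha-2\mathfrak R_m(\mathcal H)\big)\Big).$$

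The negative Rademacher signs select a random half of the sample. If the complexity is small, the best high-risk function still has a large expected loss on that half. Restoring the other half, one example at a time, turns this expectation into an exponential tail bound.

## 6 Counterexamples

### 6.1 Settings

All examples have $T=1$, scalar features, $\phi$ the identity, $W_d=1$ and $l(\hat y,y)=\min\{1,|\hat y-y|\}$. We take $\gamma=B_x=B_d=C_\phi=C_l=1$, so that $\mathcal C=d_{\max}^K$. Every neighborhood is all of $\mathcal Z$. Points are masked with probability $\rho$, independently of each other and of the data.

Except in Section 6.6 we take $\tilde a=a$, so every $\eta\in(0,1)$ is admissible. Appendix B of [1] writes strict lower bounds for the weights and their differences. These are absent from its proposition and unused in its proof.

### 6.2 A Condition on the Empirical Risk Is Needed

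Take one node, $K=1$, $x=0$ and $y=1$. Every model has risk $1$, and $\mathfrak R_m(\mathcal F)=0$. For $\epsilon=1/2$ and $\eta=\rho=1/100$ we have $\Lambda_0=\Lambda>0$, yet no sample size gives risk at most $\epsilon$.

### 6.3 The Term $K\rho^\tau$ Is Too Small

Take $n$ nodes, $K=2$, $\rho=1/2$ and $\eta=n^{-3}$. All features equal $1$ and all labels equal $0$. Let $\mathcal F=\{f_0,\dots,f_n\}$. The model $f_0$ has all weights zero. For $j\ge1$, the model $f_j$ puts weight $1$ on messages from node $j$ and weight $0$ on the others.

For $j\ge1$, every output of $f_j$ is $1$ on complete data and $M_j$ on masked data. Therefore $R(f_j)=1/2$ and
$$\mathfrak R_m(\mathcal F)=\frac1m\,\mathbb E\max\Big\{0,\sum_i\sigma_i\Big\}\le\frac1{2\sqrt m}.$$
Also $\mathcal C=n^2$ and $\tau=n$. For $\epsilon=1/4$, $m\ge256$ and $n\ge128$,
$$\frac12\ge\Lambda_0\ge\frac12-\frac8n-8n^22^{-n}-\frac2{\sqrt m}\ge\frac14.$$

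Consider the learner that returns $f_j$ if some node $j$ is masked in all $m$ examples, and returns $f_0$ otherwise. Its empirical risk is always zero. Its risk is $1/2$ with probability $1-(1-2^{-m})^n$, which tends to $1$ as $n\to\infty$ for each fixed $m$.

Thus (1) fails for a learner that fits the sample, and it also fails as a uniform bound on the generalization gap. Neither a larger constant nor a higher power of $\Lambda_0$ repairs it. The faulty step in [1] is at the end of Appendix B, where a sum of $K$ terms is replaced by $K$ times the smallest.

### 6.4 The Leading Constant Is at Least 2

Take one node, $K=1$, $y=0$ and $x\sim\mathrm{Bernoulli}(p)$, so that $\Lambda_0=\Lambda$. Let $\mathcal F=\{f_0,f_1\}$, with weights $0$ and $1$ respectively. Then $R(f_1)=r:=p(1-\rho)$, and again $\mathfrak R_m(\mathcal F)\le1/(2\sqrt m)$.

The learner that returns $f_1$ when $\hat R(f_1)=0$, and $f_0$ otherwise, always fits the sample. It has risk $r$ with probability $(1-r)^m$. Suppose that part (a) held with $c$ in place of $8/3$. For $2\theta<\epsilon<r$ and large $m$, we would have
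$$(1-r)^m\le\exp\big(-m(2\epsilon-4\theta-2/\sqrt m)/c\big).$$
Take $m$-th roots and let $m\to\infty$, then $\epsilon\uparrow r$, then $\eta,\rho\downarrow0$. This gives $-\log(1-p)\ge2p/c$. Letting $p\downarrow0$ gives $c\ge2$, whereas (1) has $c=1$.

### 6.5 The Generalization Gap Needs the Square

In the setting of Section 6.4, take $\mathcal F=\{f_1\}$, $\epsilon=m^{-1/2}$ and $\eta=\rho=\epsilon/8$. Choose $p$ so that $r=1/2$. Then $\mathfrak R_m(\mathcal F)=0$ and $\Lambda\ge\epsilon$.

If $m\ge c\log(1/\delta)/\Lambda$ sufficed in part (b), we would have
$$\mathbb P\big[R(f_1)-\hat R(f_1)>\epsilon\big]\le e^{-\sqrt m/c}\to0.$$
But $m\hat R(f_1)$ is $\mathrm{Binomial}(m,1/2)$. By the central limit theorem, the left side tends to the probability that a standard normal variable exceeds $2$, which is positive. In [1], the square is lost in Corollary B.4.

### 6.6 Lemma 5.1 Is Attained

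Take one node, $x=1$, $y=0$, $a=1$ and $\tilde a=1-\eta$. Then $\mathcal C=1$, the complete loss is $1$, and the masked loss is $M(1-\eta)^K$. The expected difference is exactly $\theta$.

## 7 Conclusion

The sample-size bound of [1] is false as printed, but it holds after three corrections and then has a short elementary proof. The graph enters the corrected bound only through $d_{\max}$ and the chosen depth $K$. The mask enters only through the probability that a single point is missing. The bound therefore also covers the loss of whole sensors and masks that depend on the data.

## References

[1] L. Deng, D. Lian, C. Wu and E. Chen. Learning from highly sparse spatio-temporal data. *NeurIPS*, 2024.

[2] A. Campagner. Missing but not missed: On learnability under imputation. *ECML PKDD*, 2025.

[3] F. Gama, J. Bruna and A. Ribeiro. Stability properties of graph neural networks. arXiv:1905.04497, 2019.

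[4] Z. Gao, E. Isufi and A. Ribeiro. Stability of graph convolutional neural networks to stochastic perturbations. arXiv:2106.10526, 2021.

[5] M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, second edition, 2018.

[6] P. L. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33(4):1497–1537, 2005.

[7] N. Zhivotovskiy and S. Hanneke. Localization of VC classes: Beyond local Rademacher complexities. arXiv:1606.00922, 2016.

[8] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

[9] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32(3):445–446, 1986.

[10] A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: From value to algorithms. *NeurIPS*, 2012.

## A Proof of Proposition 4.2(a)

### A.1 Proof of Lemma 5.1

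If $w\notin\mathcal Z_o^{k-1}$, then $\tilde h_w^{k-1}=0$, since it is either a masked feature or $\phi$ of an empty sum. Set $\tilde a^k_{w\to z}=a^k_{w\to z}$ for such $w$. Both recursions now sum over all of $\mathcal N_z$. Since $\|\phi(u)\|\le C_\phi\|u\|$, both $h_z^k$ and $\tilde h_z^k$ have norm at most $B_k:=B_x(\gamma C_\phi d_{\max})^k$.

Define numbers in $[0,1]$, depending on the mask but not on the model, by
$$q_z^0=M_z,\qquad q_z^k=\frac{1-\eta}{|\mathcal N_z|}\sum_{w\in\mathcal N_z}q_w^{k-1}.$$
By linearity of expectation, $\mathbb Eq_z^K\ge(1-\rho)(1-\eta)^K=1-\theta$. We claim that
$$\|h_z^k-\tilde h_z^k\|\le B_k(1-q_z^k).\tag{2}$$

This is clear for $k=0$. For the inductive step, suppose that $\|u\|,\|u'\|\le B$ and $\|u-u'\|\le B(1-q)$, where $q\in[0,1]$. Let $a,a'\in[0,\gamma]$ differ by at most $\eta\gamma$, and assume by symmetry that $a\ge a'$. Then
$$\|au-a'u'\|\le a'B(1-q)+(a-a')B=B\big[a(1-q)+(a-a')q\big]\le\gamma B\big[1-(1-\eta)q\big].$$
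Applying this to each message into $z$ gives
$$\|h_z^k-\tilde h_z^k\|\le C_\phi\gamma B_{k-1}\sum_{w\in\mathcal N_z}\big[1-(1-\eta)q_w^{k-1}\big]=C_\phi\gamma B_{k-1}|\mathcal N_z|(1-q_z^k),$$
which proves (2).

Finally, $\mathcal C=C_lC_\phi B_dB_K$, so every $f$ satisfies
$$|\tilde g_f-g_f|\le\frac{C_lC_\phi B_d}{NT}\sum_z\|h_z^K-\tilde h_z^K\|\le\frac{\mathcal C}{NT}\sum_z(1-q_z^K).$$
The right side does not depend on $f$ and has mean at most $\mathcal C\theta$. ∎

### A.2 Proof of Lemma 5.3

Discard every $g$ with $\mathbb Eg\le\epsilon$. If none remains, the event is empty. Otherwise the event is unchanged and the complexity has not increased.

Let $\xi_j=(1-\sigma_j)/2$, which are independent fair bits. For $0\le i\le m$, define
$$V_i=\mathbb E\Big[\inf_{g}\Big(\sum_{j\le i}g(U_j)+\sum_{j>i}\xi_jg(U_j)\Big)\ \Big|\ U_1,\dots,U_i\Big].$$
The event in the lemma implies $V_m\le m\alpha$.

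In the definition of $\mathfrak R_m(\mathcal H)$, condition on the signs and on the $U_j$ with $\xi_j=1$. Moving the remaining expectation inside the supremum gives
$$m\mathfrak R_m(\mathcal H)\ge\mathbb E\sup_g\Big((\mathbb Eg)\sum_j(1-\xi_j)-\sum_j\xi_jg(U_j)\Big)\ge\frac{m\epsilon}2-V_0.\tag{3}$$

Let $A_i$ be defined like $V_i$, but with the term $j=i$ deleted. It depends only on $U_1,\dots,U_{i-1}$, and $D_i:=V_i-A_i$ lies in $[0,1]$. Write $\mathbb E_i$ for expectation over $U_i$ alone. Averaging over the two values of $\xi_i$ gives
$$V_{i-1}=\tfrac12A_i+\tfrac12\mathbb E_iV_i=A_i+\tfrac12\mathbb E_iD_i.$$
Since $e^{-3/2}<1/4$, convexity gives $e^{-3t/2}\le1-3t/4$ on $[0,1]$. Hence
$$\mathbb E_i\,e^{-3V_i/2}\le e^{-3A_i/2}\big(1-\tfrac34\mathbb E_iD_i\big)\le e^{-3V_{i-1}/2}.$$
By induction, $\mathbb Ee^{-3V_m/2}\le e^{-3V_0/2}$. Markov's inequality now gives
$$\mathbb P[V_m\le m\alpha]\le e^{-3(V_0-m\alpha)/2},$$
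and (3) completes the proof. ∎

### A.3 Combining the Lemmas

We first recall the contraction argument. For bounded real families $(b_f)$ and $(u_f)$, a $C_l$-Lipschitz function $\psi$, and a uniform sign $\sigma$,
$$2\,\mathbb E_\sigma\sup_f\big(b_f+\sigma\psi(u_f)\big)\le\sup_{f,f'}\big(b_f+b_{f'}+C_l|u_f-u_{f'}|\big)=2\,\mathbb E_\sigma\sup_f\big(b_f+\sigma C_lu_f\big).$$
The equality uses the symmetry between $f$ and $f'$.

In $\mathfrak R_m(\mathcal G)$, bound the supremum of the average over nodes by the average of the suprema. At each node, fix the sample and apply the display to $\sigma_1,\dots,\sigma_m$ in turn, with $\psi$ the loss at the corresponding label. This gives $\mathfrak R_m(\mathcal G)\le C_l\mathfrak R_m(\mathcal F)$. By Lemma 5.1,
$$\mathfrak R_m(\tilde{\mathcal G})\le\mathfrak R_m(\mathcal G)+\mathbb E\sup_f|\tilde g_f-g_f|\le C_l\mathfrak R_m(\mathcal F)+\mathcal C\theta=\frac\epsilon2-\frac\Lambda4.\tag{4}$$
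Lemma 5.3, applied to $\tilde{\mathcal G}$, bounds the failure probability by $\exp\big(-\tfrac{3m}8(\Lambda-4\alpha)\big)\le\delta$. ∎

## B Proof of Proposition 4.2(b) and (c)

**Part (b).** Let $\Phi$ be either supremum, and let $U_1',\dots,U_m'$ be an independent second sample. Jensen's inequality and the exchangeability of $U_i$ and $U_i'$ give
$$\mathbb E\Phi\le\mathbb E\sup_f\frac1m\sum_i\sigma_i\big(\tilde g_f(U_i')-\tilde g_f(U_i)\big)\le2\mathfrak R_m(\tilde{\mathcal G})\le\epsilon-\frac\Lambda2,$$
where the last step is (4).

McDiarmid's inequality [8] states that if a function of $m$ independent variables changes by at most $1/m$ when any one variable is changed, then it exceeds its mean by more than $t>0$ with probability at most $e^{-2mt^2}$. It applies to $\Phi$ because the losses lie in $[0,1]$. Taking $t=\Lambda/2$ gives $\mathbb P[\Phi>\epsilon]\le e^{-m\Lambda^2/2}\le\delta$. ∎

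**Part (c).** In Section A.1, run the complete computation on the zero-filled series $X'=(M_zx_z)_z$ instead of $X$. By hypothesis the weights $a$ are unchanged. The two computations now start from the same vectors, so the induction holds with $q_z^0=1$. Their losses therefore differ by at most $\mathcal C\big(1-(1-\eta)^K\big)\le\eta\mathcal CK$.

The law of $X'$ is among those defining $\mathfrak R_m^*(\mathcal F)$. The argument for (4) thus gives
$$\mathfrak R_m(\tilde{\mathcal G})\le C_l\mathfrak R_m^*(\mathcal F)+\eta\mathcal CK=\frac\epsilon2-\frac\Lambda4$$
with the new value of $\Lambda$. Parts (a) and (b) follow from this bound exactly as before. ∎
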